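# Langevin-Simulated Annealing with one Brownian motion: the optimal Wasserstein exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the annealing diffusion $dY_t=-\sigma\sigma^\top\nabla V(Y_t)dt+\frac12a(t)^2\Upsilon(Y_t)dt+a(t)\sigma(Y_t)dW_t$ in $\mathbb R^d$, in continuous time and from a deterministic point. Here $a(t)=A\log^{-1/2}(t+e)$, the potential $V$ is $\mathcal C^3$ and quadratically confining with bounded Hessian, $\sigma$ is $\mathcal C^3_b$, and $\Upsilon$ makes the Gibbs measures $\nu_a$ reversible. For uniformly elliptic $\sigma$, a drift that contracts at infinity and large $A$, Bras and Pagès bound the $L^1$-Wasserstein distance from the law of $Y_t$ to $\nu_{a(t)}$ by $Ct^{-\alpha}$, for any $\alpha<1$. We find the best exponent when $W$ has only $k$ components. For $k=1$ and $d\ge2$, the distance is at least $t^{-1/(2d-1)-o(1)}$ for every $\sigma$, every $A$ and almost every starting point. For $d\ge3$ this is sharp: smooth vector fields built from a flow on the complement of the figure-eight knot reach every smaller exponent, for large $A$ and from almost every point of a large bounded set. For $d=2$, one Brownian motion gives no polynomial rate. With two Brownian motions and a suitable $\sigma$, every exponent below $1$ is reached in every dimension.

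***MSC Classification–*** 60J60, 60H10, 37A25, 90C26

## 1 Introduction

Langevin-simulated annealing looks for the global minimum of a potential $V:\mathbb R^d\to\mathbb R$ by running the noisy descent $dX_t=-\nabla V(X_t)dt+a(t)dW_t$ with $a(t)\downarrow0$. At a frozen noise level $a$, the equilibrium is the Gibbs measure $\nu_a\propto e^{-2V/a^2}dx$, which concentrates on $\operatorname{argmin}(V)$ as $a\to0$. The method succeeds if the law of the process keeps up with $\nu_{a(t)}$.

It is shown in [7], [16] and [20] that the schedule $a(t)=A\log^{-1/2}(t)$ works for large $A$. The growth conditions on $V$ are weakened in [12], polynomial tail bounds are given in [23], and singular sets of minimizers are treated in [24]. In these works the noise is non-degenerate.

Bras and Pagès [5] allow a general position-dependent noise:
$$dY_t=-(\sigma\sigma^\top\nabla V)(Y_t)\,dt+\tfrac12a(t)^2\Upsilon(Y_t)\,dt+a(t)\sigma(Y_t)\,dW_t,\qquad a(t)=\frac{A}{\sqrt{\log(t+e)}},\tag{1.1}$$
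with $\Upsilon_i=\sum_j\partial_j(\sigma\sigma^\top)_{ij}$. (The factor $\frac12$ is not printed in [5]. It is needed for the intended invariance of $\nu_a$, and we keep it throughout.) They assume in particular that $\sigma$ is uniformly elliptic, that the drift contracts outside a compact set and that the global minima are non-degenerate. For $\alpha<1$ and large $A$ they obtain
$$\mathcal W_1([Y_t],\nu_{a(t)})=O(t^{-\alpha}),\qquad \mathcal W_1([Y_t],\nu^\star)=O(a(t)),\tag{1.2}$$
where $\nu^\star=\lim_{a\to0}\nu_a$. Total variation is studied in [6]. Ellipticity enters their proof through a reflection coupling, and it requires at least $d$ Brownian motions.

The closest work with fewer Brownian motions is due to Baudoin, Hairer and Teichmann [1]. They prove the convergence of annealing on compact homogeneous spaces, under Hörmander's condition and a gradient bound on the heat semigroup. When $d\ge2$ this needs at least two vector fields. Degenerate noise also appears in kinetic annealing [21], where a non-reversible drift spreads it. Equation (1.1) has no such drift. Mixing flows are added to an elliptic Langevin equation in [8]. We know of no earlier rate for (1.1) with a single Brownian motion and $d\ge2$.

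We determine how much of (1.2) survives when $W$ has $k$ components. Take $V$ of class $\mathcal C^3$, quadratically confining and with bounded Hessian. Optimize over $A$ and $\sigma\in\mathcal C^3_b$, and ask that the rate hold on a set of starting points of positive measure. The supremum of the exponents $\alpha$ is then
$$1\ \text{ if }k\ge2,\qquad\qquad \frac1{2d-1}\ \text{ if }k=1,\ d\ne2,\qquad\qquad 0\ \text{ if }k=1,\ d=2 .$$
The second rate in (1.2) survives for $k=1$ and $d\ge3$. One vector field gives it for all such potentials with non-degenerate global minima in a given ball, for large $A$ and from almost every point of that ball.

The exponent $1/(2d-1)$ comes from the following count. For $k=1$ the process stays on one integral curve of $\sigma$, while $\nu_{a(t)}$ has a density of order $t^{-U}$, with $U=2V/A^2$. An error $t^{-\alpha}$ forces the curve to fill $\{U<\alpha\}$. Its passages through a small box near a minimizer are then separated by barriers of height $\alpha$, each of which costs a time $t^\alpha$. The motion from one passage to the next is diffusive, so about $t^{(1-\alpha)/2}$ passages are visited. Filling the box at resolution $t^{-\alpha}$ takes $t^{\alpha(d-1)}$ passages. Hence $\alpha(d-1)\le(1-\alpha)/2$.

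To make this rigorous we use the exponential weights of Davies [9], with a weight that only varies on the barriers, and a volume argument in the manner of Dudley [10]. The matching example is a diffusion along the leaves of a foliation, a notion that goes back to Garnett [14]. The flow is the one studied by Birman and Williams [3], with a closed orbit blown up as in Fried [13], in coordinates that keep the invariant volume smooth and positive. We prove its equidistribution by Fourier smoothing, as in [4]. For $k\ge2$ we combine a small-noise argument in the spirit of [2] with the form of Harris' theorem given in [15].

Euler schemes and random initial conditions are not covered. For the exceptional null set of starting points we only prove the weaker bound $1/d$ on the exponent.

Section 2 states the assumptions and the results. Section 3 studies the diffusion along one orbit. The lower bound is proved in Section 4, the example is built in Section 5, and Section 6 deals with several Brownian motions.

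**Notations.** We write $[X]$ for the law of $X$, $|E|$ for the Lebesgue measure of a set $E$, $\mathbf B(x,R)$ for a closed ball, and $\mathbb T=\mathbb R/\mathbb Z$. The class $\mathcal C^r_b$ consists of the bounded $\mathcal C^r$ maps with bounded derivatives up to order $r$. We use $\mathcal W_1(\mu,\nu)=\sup\{\mu(f)-\nu(f):[f]_{\rm Lip}\le1\}$ and $\|\mu\|_{\rm TV}=|\mu|(\mathbb R^d)$. The positive constants $c$, $C$ may depend on all fixed data, including $x_0$ and $\delta$, but never on time. A function of $t$ is *negligible* if it is $O(t^{-r})$ for every $r$.

## 2 Assumptions and main results

### 2.1 Assumptions

We normalize $\min V=0$ and assume throughout that
$$V\in\mathcal C^3,\quad \nabla^2V\text{ is bounded},\quad V(x)\ge c|x|^2\ \text{ and }\ |\nabla V(x)|\ge c|x|\ \text{ for large }|x|,\tag{$\mathcal H_V$}$$
$$\sigma=(\sigma_1,\dots,\sigma_k)\in\mathcal C^3_b(\mathbb R^d,\mathbb R^{d\times k}).\tag{$\mathcal H_\sigma$}$$
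Apart from the third derivatives, these conditions follow from those of [5]. Equation (1.1), with $W$ a Brownian motion in $\mathbb R^k$, has a unique global solution $Y^{x_0}$ starting from $x_0$. At a frozen level $a$ its generator is
$$\mathcal L_af=\tfrac12a^2e^{2V/a^2}\operatorname{div}\big(e^{-2V/a^2}\sigma\sigma^\top\nabla f\big).$$
Thus $\nu_a(\mathcal L_af)=0$ for $f\in\mathcal C_c^\infty$, which implies that $\nu_a$ is invariant [11, Theorem 4.9.17].

Statements about $\nu^\star$ also require that
$$\operatorname{argmin}(V)\text{ is finite and }\nabla^2V>0\text{ at each of its points}.\tag{$\mathcal H_\star$}$$
In that case, on a small ball $B$ around a minimizer $x^\star$, Taylor's formula gives
$$\int_Be^{-2V/a^2}dx=\frac{(\pi a^2)^{d/2}(1+O(a))}{\sqrt{\det\nabla^2V(x^\star)}},\qquad \int_B|x-x^\star|e^{-2V/a^2}dx=O(a^{d+1}).$$
The rest of $\mathbb R^d$ contributes an exponentially small amount, so
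$$\mathcal W_1(\nu_a,\nu^\star)=O(a).\tag{2.1}$$

We shall need a smooth substitute for the gradient. Let $\Gamma=(1+|x|^2)^{-1/2}\,(\nabla V*\psi)$, where $\psi$ is a compactly supported mollifier. Since $\nabla^2V$ is bounded,
$$\Gamma\in\mathcal C_b^\infty\quad\text{and}\quad\langle\Gamma,\nabla V\rangle\ge c|x|\ \text{ for large }|x|.\tag{2.2}$$

### 2.2 Main results

For $k=1$, let $(\varphi_s)_{s\in\mathbb R}$ be the flow of the vector field $\sigma$ and set
$$h(x_0)=\frac2{A^2}\sup_{s\in\mathbb R}V(\varphi_s(x_0))\in[0,\infty],\qquad \alpha(x_0)=\limsup_{t\to\infty}\frac{-\log\mathcal W_1([Y^{x_0}_t],\nu_{a(t)})}{\log t}.$$
An upper bound on $\alpha(x_0)$ is a lower bound on the distance at all large times.

**Theorem 2.1.** *Let $k=1$ and $d\ge2$. Assume $(\mathcal H_V)$ and $(\mathcal H_\sigma)$, let $A>0$, and write $h=h(x_0)$.*

*(a) For every $x_0$,*
$$\alpha(x_0)\le\min\Big(h,\frac{(1-h)_+}{d-1}\Big)\le\frac1d.$$

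*(b) For every $x_0$ outside a Lebesgue-null set which depends only on $\sigma$,*
$$\alpha(x_0)\le\min\Big(h,\frac{(1-h)_+}{2d-2}\Big)\le\frac1{2d-1}.$$

*(c) If $d=2$, then $\alpha(x_0)\le0$ for every $x_0$.*

**Theorem 2.2.** *Let $k=1$ and $d\ge3$.*

*(a) For every $R>0$ there exist $\sigma\in\mathcal C_c^\infty$ and a bounded open set $\Omega\supset\mathbf B(0,R)$ with the following property. Let $V$ satisfy $(\mathcal H_V)$ with $\operatorname{argmin}(V)\subset\mathbf B(0,R)$, and let $A^2>2\sup_\Omega V$. Then for some $\alpha>0$ and almost every $x_0\in\Omega$,*
$$\mathcal W_1([Y^{x_0}_t],\nu_{a(t)})=O(t^{-\alpha}).\tag{2.3}$$
*If moreover $(\mathcal H_\star)$ holds, then $\mathcal W_1([Y_t^{x_0}],\nu^\star)=O(a(t))$ for these $x_0$.*

*(b) Let $V$ satisfy $(\mathcal H_V)$ and let $0<\alpha<1/(2d-1)$. For every large enough $A$ there exists $\sigma\in\mathcal C_c^\infty$ such that (2.3) holds for almost every $x_0$ with $V(x_0)\le\alpha A^2/2$.*

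We call $\sigma$ *controllable* if any two points of $\mathbb R^d$ are joined by finitely many arcs of integral curves of $\pm\sigma_1,\dots,\pm\sigma_k$.

**Theorem 2.3.** *Assume $(\mathcal H_V)$.*

*(a) Let $\sigma\in\mathcal C_b^\infty$ be controllable, with $|\sigma^\top\nabla V(x)|\ge c|x|$ for large $|x|$. Let $\alpha<1$. If $A$ is large enough, then (2.3) holds for every $x_0$, and so does the same bound in total variation.*

*(b) Such a $\sigma$ exists with $k=2$ in every dimension.*

**Corollary 2.4.** *Assume $(\mathcal H_V)$. Let $\alpha^\star(d,k)$ be the supremum of the $\alpha\ge0$ such that, for some $A$ and some $\sigma$ satisfying $(\mathcal H_\sigma)$, (2.3) holds on a set of starting points of positive measure. Then*
$$\alpha^\star(d,k)=1\ \ (k\ge2),\qquad\alpha^\star(d,1)=\frac1{2d-1}\ \ (d\neq2),\qquad\alpha^\star(2,1)=0.$$

**Remark 2.5.** Let $k=1$ and $d\ge2$.

(i) For fixed $\sigma$, $V$ and $x_0$, the first bound in Theorem 2.1(a) tends to $0$ as $A\to\infty$. A large $A$ is therefore harmful, contrary to (1.2), and $\sigma$ has to depend on $A$ in Theorem 2.2(b).

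(ii) If $\alpha(x_0)>0$, the closure $K$ of the orbit of $x_0$ is a compact invariant neighbourhood of $\operatorname{argmin}(V)$, by Theorem 2.1(a) and Lemma 4.1. By the same lemma, no point outside the interior of $K$ has a polynomial rate. So the starting points in Theorem 2.2 have to lie in a bounded set.

(iii) The law of $Y_t^{x_0}$ is carried by a curve, so Theorem 2.2 has no analogue in total variation.

From now on we shift time by $e$: the process starts at $t=e$ and $a(t)=A/\sqrt{\log t}$. We write
$$U=2V/A^2,\qquad\kappa_t=a(t)^2/2,\qquad\pi_t=\nu_{a(t)}=Z_t^{-1}t^{-U}dx .$$
For every $\delta>0$ we have $ct^{-\delta}\le Z_t\le Z_e$.

## 3 Langevin equation along one orbit

In Sections 3 to 5 we take $k=1$ and $d\ge2$.

### 3.1 Reduction to dimension one

Fix $x_0$ and set
$$y(s)=\varphi_s(x_0),\qquad u(s)=U(y(s)),\qquad J(s)=\det\nabla\varphi_s(x_0),\qquad m_t(s)=J(s)\,t^{-u(s)} .$$
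Primes denote derivatives in $s$. Since $(\log J)'=\operatorname{div}\sigma(y)$, we have
$$\kappa_t(\log m_t)'=\kappa_t\operatorname{div}\sigma(y)-\langle\sigma,\nabla V\rangle(y).$$
This function is $\mathcal C^2$ in $s$, with at most linear growth. Let $S$ solve
$$dS_t=\kappa_t(\log m_t)'(S_t)\,dt+a(t)\,dW_t,\qquad S_e=0 .$$
Its generator is $\mathcal A_tf=\kappa_t\,m_t^{-1}(m_tf')'$. As $\Upsilon=(\operatorname{div}\sigma)\sigma+(\nabla\sigma)\sigma$, Itô's formula shows that $y(S_t)$ solves (1.1). Hence $Y_t=y(S_t)$.

### 3.2 Wells

In the rest of this section we assume that, for some $\alpha_0>0$,
$$\{U<\alpha_0\}\subset\overline{y(\mathbb R)}.\tag{3.1}$$
A compact arc of the orbit is closed and has measure zero. So (3.1) implies that $x_0$ is neither fixed nor periodic.

**Lemma 3.1.** *Let $0<\delta<\alpha_0$ and $\delta<h'<h$. There exist a closed $(d-1)$-dimensional disc $D$ and numbers $\ell_-<0<\ell_+$, $\eta>0$ such that $(z,s)\mapsto\varphi_s(z)$ is an embedding of $D\times[\ell_-,\ell_+]$ and, for $z\in D$,*
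$$U(\varphi_s(z))<\delta\ \text{ if }|s|\le\eta,\qquad U(\varphi_s(z))>h'\ \text{ if }|s-\ell_-|\le\eta\text{ or }|s-\ell_+|\le\eta .$$

*Proof.* The orbit meets both $\{U<\delta\}$ and $\{U>h'\}$. So for some $\ell$ the open set $O=\{U<\delta\}\cap\{U\circ\varphi_\ell>h'\}$ is not empty. The orbit is dense in $O$ and no compact arc is, so $\{s:y(s)\in O\}$ is unbounded. Pick $s_1<s_2<s_3$ in this set with gaps larger than $|\ell|$. Put $\ell_-=s_1+\ell-s_2$ and $\ell_+=s_3+\ell-s_2$.

Let $D$ be centred at $y(s_2)$ and orthogonal to $\sigma(y(s_2))$. On $\{y(s_2)\}\times[\ell_-,\ell_+]$ the map $(z,s)\mapsto\varphi_s(z)$ is injective, with invertible differential. It is therefore an embedding if $D$ is small. The inequalities hold by continuity for small $D$ and $\eta$. ∎

Let $\mathcal P=\{s:y(s)\in D\}$. For $p\in\mathcal P$ we call $I_p=[p+\ell_-,p+\ell_+]$ a *well*. The wells are pairwise disjoint, because the embedding is injective. Since $\operatorname{div}\sigma$ is bounded, $J(s)\le CJ(r)$ whenever $s$ and $r$ lie in the same well. We write
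$$N(s)=\#\{p\in\mathcal P:\ p\text{ lies between }0\text{ and }s\},\qquad\mathcal B=\{\varphi_s(z):z\in D,\ |s|\le\eta\}.$$

### 3.3 Number of visited wells

The first bound only uses the time needed to leave a well.

**Lemma 3.2.** *If $h'\le1$, then $\mathbb E\,N(S_t)\le Ct^{1-h'+\delta}$.*

*Proof.* Let $M$ be the maximum of $U$ on the image of the embedding. For $p\in\mathcal P$ and $s\in I_p$ define
$$f(t,s)=\int_p^s\!\!\int_p^r\frac{m_t(r_1)}{m_t(r)}\,dr_1\,dr\ \ge0 .$$
Then $f(t,p)=0$, $\mathcal A_tf=\kappa_t$ and $\partial_tf\le Mf/t$. Hence $(\partial_t+\mathcal A_t)(t^{-M}f)\le Ct^{-M}$. By Lemma 3.1, $f\ge ct^{h'-\delta}$ at both ends of $I_p$.

Start $S$ from $p$ at a time $t_0$ and let $\tau$ be the first time it reaches an end of $I_p$. For $\Delta\le t_0$, Itô's formula gives
$$c\,(2t_0)^{-M}t_0^{h'-\delta}\,\mathbb P(\tau\le t_0+\Delta)\le Ct_0^{-M}\Delta .$$
So there is $c_0\in(0,1]$, independent of $p$ and $t_0$, such that $\mathbb P(\tau-t_0>c_0t_0^{h'-\delta})\ge\frac12$.

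Let $\tau_1$ be the first hitting time of $\mathcal P$, and let $\tau_{j+1}$ be the first hitting time of $\mathcal P\setminus\{S_{\tau_j}\}$ after $\tau_j$. Then $N(S_t)\le\#\{j:\tau_j\le t\}$. For $T\ge e$ we have
$$\sum_j\mathbf 1_{\{T\le\tau_j<2T\}}\min(\tau_{j+1}-\tau_j,T)\le2T .$$
By the strong Markov property, the $j$-th term has expectation at least $\frac12c_0T^{h'-\delta}\,\mathbb P(T\le\tau_j<2T)$. So the expected number of $\tau_j$ in $[T,2T)$ is at most $CT^{1-h'+\delta}$. We conclude by summing over $T=2^ie\le t$. ∎

Suppose now that $h<1$. The orbit is then bounded, and the drift of $S$ is $\mathcal C_b^2$ in $s$, uniformly in $t$. The forward equation is parabolic with bounded Hölder coefficients. By the estimates on fundamental solutions in [19, Chapter IV, §13], $S_t$ has a $\mathcal C^{1,2}$ density $\rho_t$, and $\rho_t$, $\rho_t'$, $\rho_t''$, $\partial_t\rho_t$ have Gaussian decay in $s$, locally uniformly in $t>e$. The functions $m_t^{\pm1}$ and their first two derivatives grow at most exponentially. This justifies the integrations by parts below. With $v_t=\rho_t/m_t$, the forward equation reads
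$$\partial_t\rho_t=\kappa_t(m_tv_t')',\qquad\partial_tv_t=\mathcal A_tv_t+\frac ut\,v_t .\tag{3.2}$$

**Proposition 3.3.** *Assume that $h<1$ and that*
$$\int_{-n}^nJ(s)\,ds=O(n^3).\tag{3.3}$$
*Take $\delta<\min(\alpha_0,h/2)$ and $h'=h-\delta$, and let $n_t=t^{(1-h)/2+2\delta}$. Then $\int_{\{N>n_t\}}v_t^2m_t$ and $\mathbb P(N(S_t)>n_t)$ are negligible.*

*Proof.* Let $\mathcal T_p=[p+\ell_+-\eta,\,p+\ell_+]$ and $\mathcal T=\bigcup_p\mathcal T_p$. For $r\in\mathcal T_p$, $r_1\in[p,p+\eta]$ and $s\in I_p$ we have $u(r)>h-\delta$, $u(r_1)<\delta$ and $u(s)\le h$. Therefore
$$m_t(r)\le Ct^{2\delta-h}m_t(r_1),\qquad m_t(r)\le Ct^\delta m_t(s).$$
A locally Lipschitz function $f$ satisfies $f(r)^2\le2f(r_1)^2+C\int_{I_p}f'^2$. Multiplying by $m_t(r)$, integrating in $r$ and $r_1$, and summing over $p$, we get
$$\int_{\mathcal T}f^2m_t\le C_1t^{2\delta-h}\int f^2m_t+C_1t^\delta\int f'^2m_t .\tag{3.4}$$

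Let $G(s)=\int_0^s\mathbf 1_{\mathcal T}$, so that $\eta(N(s)-1)\le|G(s)|\le|s|$. Fix a large $T$ and $\lambda=\pm T^{-(1-h)/2-\delta}$. Put $f_t=e^{\lambda G}v_t$ and $Q_\lambda(t)=\int f_t^2m_t$. We have $(e^{2\lambda G}v_t)'v_t'=f_t'^2-\lambda^2\mathbf 1_{\mathcal T}f_t^2$, so (3.2) gives
$$\frac{dQ_\lambda}{dt}=-2\kappa_t\int f_t'^2m_t+2\kappa_t\lambda^2\int_{\mathcal T}f_t^2m_t+\frac1t\int uf_t^2m_t .\tag{3.5}$$
For $3\le t\le T$ we have $C_1\lambda^2t^\delta\le1$. By (3.4), $\frac{d}{dt}Q_\lambda\le(C\lambda^2t^{2\delta-h}+t^{-1})Q_\lambda$. Moreover $\lambda^2\int_3^Tt^{2\delta-h}dt\le C$ and $Q_\lambda(3)\le\int e^{2|s|}v_3^2m_3<\infty$. Hence $Q_\lambda(T)\le CT$. Using both signs of $\lambda$,
$$\int_{\{N>n_T\}}v_T^2m_T\le CTe^{-2|\lambda|\eta(n_T-1)}\le CTe^{-\eta T^\delta}.$$

Since $m_T\le J$, the Cauchy–Schwarz inequality gives
$$\mathbb P(N(S_T)>n_T)\le\mathbb P(|S_T|>T^2)+\Big(CTe^{-\eta T^\delta}\int_{-T^2}^{T^2}J\Big)^{1/2}.$$
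The first term is negligible because $S$ has bounded coefficients. The second is negligible by (3.3). ∎

## 4 Scalar noise: the lower bound

### 4.1 Wasserstein distance between a curve and the Gibbs measure

**Lemma 4.1.** *The closure of the orbit of $x_0$ contains $\{U<\alpha(x_0)\}$. In particular $\alpha(x_0)\le h$.*

*Proof.* Otherwise there are $\alpha'<\alpha(x_0)$ and an open ball inside $\{U<\alpha'\}$ which misses the orbit. Let $f$ be the distance to the complement of this ball. Then $\mathbb Ef(Y_t)=0$ and $\pi_t(f)\ge ct^{-\alpha'}$. This gives $\alpha(x_0)\le\alpha'$, a contradiction. The second claim holds because $U$ takes every value in $[0,\infty)$. ∎

**Lemma 4.2.** *In the setting of Lemma 3.1, suppose that $\mathbb P(N(S_t)>t^\beta)=o(t^{-\delta})$ for some $\beta>0$. Then $\alpha(x_0)\le\delta+\beta/(d-1)$.*

*Proof.* The interval $I=\{s:N(s)\le t^\beta\}$ contains at most $2t^\beta$ points of $\mathcal P$. So $y(I)\cap\mathcal B$ is covered by at most $2t^\beta+2$ arcs $y([p-\eta,p+\eta])$, of bounded length.

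Fix a ball $B$ such that the concentric ball of twice its radius lies in $\mathcal B$. Let $r=c\,t^{-\beta/(d-1)}$. If $c$ is small, then $r$ is less than the radius of $B$, and the $r$-neighbourhood of these arcs has volume at most $Ct^\beta r^{d-1}\le|B|/2$. The $1$-Lipschitz function $f=\min(r,\operatorname{dist}(\cdot,y(I)))$ thus equals $r$ on at least half of $B$. As $U<\delta$ on $B$, for large $t$ we obtain
$$\mathcal W_1([Y_t],\pi_t)\ge\pi_t(f)-\mathbb Ef(Y_t)\ge r\big(c't^{-\delta}-\mathbb P(S_t\notin I)\big)\ge c''t^{-\delta-\beta/(d-1)} .\qquad∎$$

### 4.2 Proof of Theorem 2.1

We may assume that $\alpha(x_0)>0$. By Lemma 4.1, (3.1) holds and $\alpha(x_0)\le h$.

(a) Let $0<h'<\min(h,1)$ and let $\delta$ be small. By Lemma 3.2 and Markov's inequality, Lemma 4.2 applies with $\beta=1-h'+3\delta$. Letting $\delta\to0$ and $h'\to\min(h,1)$ gives $\alpha(x_0)\le(1-h)_+/(d-1)$. The minimum of the two bounds is largest at $h=1/d$.

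(b) Let $K_R$ be the compact invariant set of points whose whole orbit lies in $\mathbf B(0,R)$. For every $s$ we have $\int_{K_R}\det\nabla\varphi_s(x)\,dx=|K_R|$. So the set of $x_0\in K_R$ with $\int_{-n}^nJ>n^3$ has measure at most $2|K_R|/n^2$. By the Borel–Cantelli lemma, (3.3) holds at every point with a bounded orbit, outside a null set which depends only on $\sigma$.

Let $x_0$ lie outside this null set. By (a) we have $h<1$, so its orbit is bounded. By Proposition 3.3, Lemma 4.2 applies with $\beta=(1-h)/2+2\delta$. Letting $\delta\to0$ gives $\alpha(x_0)\le(1-h)/(2d-2)$. The minimum of the two bounds is largest at $h=1/(2d-1)$.

(c) Take a point of the orbit in $\{U<\alpha_0\}$. By (3.1), and since compact arcs are nowhere dense, it is the limit of $y(s_n)$ for some $|s_n|\to\infty$. By Poincaré–Bendixson theory, a point of a planar $\mathcal C^1$ flow which lies in its own forward or backward limit set is fixed or periodic. This contradicts (3.1). ∎

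## 5 Scalar noise: the matching example

### 5.1 A well-distributed flow

Consider a field $\sigma\in\mathcal C_c^\infty(\mathbb R^d,\mathbb R^d)$ whose flow preserves a bounded open set $\Omega$ and a probability measure $\mu=q\mathbf 1_\Omega\,dx$, where $q$ is smooth and positive on $\mathbb R^d$. We say that $x_0\in\Omega$ is *well distributed* if, for every $\theta\in(0,1/(d-1))$, there is $C$ such that
$$\Big|\int_0^sf(\varphi_r(x_0))\,dr-s\,\mu(f)\Big|\le C[f]_{\rm Lip}(1+|s|)^{1-\theta}\tag{5.1}$$
for all $s\in\mathbb R$ and all Lipschitz $f$. We call $(\Omega,\sigma)$ a *good pair* if almost every point of $\Omega$ is well distributed. The image of a good pair under a smooth diffeomorphism of $\mathbb R^d$ is a good pair.

**Proposition 5.1.** *A good pair exists for every $d\ge3$.*

*Proof.* **• The flow.** Let $\mathsf T=\begin{pmatrix}2&1\\1&1\end{pmatrix}$ act on $\mathbb T^2$. Near the origin write $z=\sqrt{2r}\,\vartheta$ with $\vartheta\in\mathbb S^1$. Adding the circle $\{r=0\}$ to $\mathbb T^2\setminus\{0\}$ gives a compact surface with boundary $\mathcal S$. In these coordinates the area element is $dr\,d\vartheta$ and
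$$\mathsf T(r,\vartheta)=\big(r|\mathsf T\vartheta|^2,\ \mathsf T\vartheta/|\mathsf T\vartheta|\big).$$
So $\mathsf T$ extends to a smooth diffeomorphism of $\mathcal S$. It preserves an area form which is smooth and positive up to the boundary.

Let $\mathcal M_3=\mathcal S\times[0,1]/\big((z,1)\sim(\mathsf Tz,0)\big)$. We use a classical fact (see [3]): the complement of the figure-eight knot in $\mathbb S^3$ is diffeomorphic to the mapping torus of $\mathsf T$ on $\mathbb T^2\setminus\{0\}$. This mapping torus is the interior of $\mathcal M_3$. A collar embeds $\mathcal M_3$ in its own interior, hence in $\mathbb R^3$. Using $\mathbb R\times\mathbb T\cong\mathbb R^2\setminus\{0\}$ repeatedly, we embed $\mathcal M=\mathcal M_3\times\mathbb T^{d-3}$ in $\mathbb R^d$ as a compact domain with smooth boundary. Let $\Omega$ be its interior.

For $\omega\in[0,1]^{d-3}$, consider on $\mathcal M$ the product of the suspension flow on $\mathcal M_3$ and the translation flow of velocity $\omega$. Its vector field is smooth and tangent to the boundary, and it preserves the product probability measure, which has a smooth positive density. Extending the field and the density to $\mathbb R^d$ gives $\sigma$ and $q$. The return time to the section $(\mathbb T^2\setminus\{0\})\times\mathbb T^{d-3}\subset\mathbb T^{d-1}$ is $1$, and the return map is
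$$\Theta(z,w)=(\mathsf Tz,\,w+\omega).$$

**• Regularity on the section.** Let $f$ be $1$-Lipschitz with $\mu(f)=0$. For $\zeta=(z,w)$ in the section, let $F(\zeta)=\int_0^1f(\varphi_s(\zeta))ds$. This function has mean zero on $\mathbb T^{d-1}$. It is bounded and Lipschitz on $\mathcal S\times\mathbb T^{d-3}$, uniformly in $f$.

Write $|z|$ for the distance to $0$ in $\mathbb T^2$. The coordinates $r$ and $\vartheta$ have gradients $O(1/|z|)$. Distinguishing whether $|\zeta'|\le|z|/2$ or not, we get
$$|F(\zeta+\zeta')-F(\zeta)|\le C\min(1,|\zeta'|/|z|).\tag{5.2}$$
Let $0<\gamma<\gamma'<1$. Since $|z|^{-2\gamma'}$ is integrable, (5.2) gives $\|F(\cdot+\zeta')-F\|_{L^2}\le C|\zeta'|^{\gamma'}$. Hence
$$\sum_{\xi\in\mathbb Z^{d-1}}|\xi|^{2\gamma}|\hat F(\xi)|^2\le C .$$
Let $F_\varepsilon$ be the Gaussian smoothing of $F$, with Fourier coefficients $e^{-\varepsilon^2|\xi|^2}\hat F(\xi)$. By (5.2), $|F-F_\varepsilon|\le C\varepsilon/|z|$.

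**• Ergodic sums.** For $n\ge2$ take $\varepsilon=n^{-1/(d-1)}$ and set
$$X_\xi=\max_{n'\le n}\Big|\sum_{0\le j<n'}e^{2i\pi\langle\xi,\Theta^j\zeta\rangle}\Big|,\qquad \Xi_n=\varepsilon\sum_{0\le j<n}|\mathsf T^jz|^{-1}+\Big(\sum_{\xi\ne0}|\xi|^{-2\gamma}e^{-2\varepsilon^2|\xi|^2}X_\xi^2\Big)^{1/2}.$$
The quantity $\Xi_n$ does not depend on $f$. By the Cauchy–Schwarz inequality, $|\sum_{0\le j<n'}F(\Theta^j\zeta)|\le C\,\Xi_n$ for all $n'\le n$.

Choose $(z,w,\omega)$ uniformly at random. For $\xi=(\xi_1,\xi_2)\ne0$, the $j$-th exponential in $X_\xi$ is the character of $(z,w,\omega)$ with frequency $(\mathsf T^j\xi_1,\xi_2,j\xi_2)$. These frequencies are distinct, so the exponentials are orthonormal. By the Rademacher–Menshov inequality [17], the maximal partial sum of $n$ orthonormal variables has second moment at most $Cn\log^2n$. As $2\gamma<d-1$, it follows that
$$\mathbb E\,\Xi_n\le C\varepsilon n+C\big(\varepsilon^{2\gamma-(d-1)}n\log^2n\big)^{1/2}\le Cn^{1-\gamma/(d-1)}\log n .$$
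By the Borel–Cantelli lemma, almost surely $\Xi_n=O(n^{1-\theta})$ along the powers of $2$, for every $\theta<\gamma/(d-1)$. The same argument applies to $\Theta^{-1}$.

Let $\gamma\uparrow1$ along a sequence. By Fubini's theorem we can fix $\omega$ such that all these bounds hold for almost every $\zeta$. Every point on the orbit of such a $\zeta$ satisfies (5.1), and these points have full measure in $\Omega$. ∎

### 5.2 From the flow to the diffusion

**Proposition 5.2.** *Let $(\Omega,\sigma)$ be a good pair and let $x_0$ be well distributed. Suppose that $\{U<\alpha_0\}\subset\Omega$ for some $\alpha_0>0$, and that $H=\sup_\Omega U<1$. Then (2.3) holds for every*
$$\alpha<\min\Big(\alpha_0,\frac{1-H}{2d-2}\Big).$$

*Proof.* By (5.1) the orbit is dense in $\Omega$, so (3.1) holds and $h=H$. The invariance of $\mu$ gives $J(s)=q(x_0)/q(y(s))$. In particular (3.3) holds and $m_t\ge ct^{-h}$.

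Take a small $\delta$ and the wells of Proposition 3.3. Applying (5.1) to a bump function supported in $\mathcal B$ shows that $N(s)\ge c|s|$ for large $|s|$. Set
$$\beta=\frac{1-h}2,\qquad L=t^{\beta+3\delta},\qquad Q(t)=\int v_t^2m_t,\qquad\mathcal E(t)=\int v_t'^2m_t .$$
By Proposition 3.3,
$$\mathbb P(|S_t|>L)\quad\text{and}\quad\int_{|s|>L}v_t^2m_t\quad\text{are negligible.}\tag{5.3}$$

**• Energy bound.** By (3.5) with $\lambda=0$, we have $\frac d{dt}Q\le-2\kappa_t\mathcal E+Q/t$. Hence $Q\le2Q(t/2)$ on $[t/2,t]$ and $\int_{t/2}^t2\kappa_r\mathcal E(r)dr\le3Q(t/2)$. So $\mathcal E(t_1)\le Ct^{-1}\log(t)\,Q(t/2)$ for some $t_1\in[t/2,t]$.

Put $w_t=(m_tv_t')'/m_t$. In the difference quotients of $\mathcal E$, use that $m_t$ decreases with $t$ and integrate by parts. Together with (3.2) this gives
$$\frac{d\mathcal E}{dt}\le-2\int(\partial_tv_t)\,w_tm_t\le\int\Big(-2\kappa_tw_t^2+\frac2t|w_t|v_t\Big)m_t\le\frac{Q(t)}{2\kappa_tt^2}.$$
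Integrating from $t_1$ to $t$ yields $\mathcal E(t)\le Ct^{-1}\log(t)\,Q(t/2)$. By the Cauchy–Schwarz inequality,
$$\int_{-2L}^{2L}|v_t'|\le\big(CLt^h\mathcal E(t)\big)^{1/2}\le C\big(t^{-\beta+4\delta}Q(t/2)\big)^{1/2}.\tag{5.4}$$

**• Spreading along the orbit.** The interval $[-L,L]$ contains at least $cL$ wells, so $\int_{-L}^Lm_t\ge cLt^{-\delta}$. Since $\int v_tm_t=1$, we get $\min_{[-L,L]}v_t\le Ct^{-\beta}$. By (5.3) and (5.4), for large $t$,
$$Q(t)\le\max_{[-L,L]}v_t+\int_{|s|>L}v_t^2m_t\le Ct^{-\beta}+C\big(t^{-\beta+4\delta}Q(t/2)\big)^{1/2}.$$
The continuous function $\tilde Q(t)=t^{\beta-4\delta}Q(t)$ thus satisfies $\tilde Q(t)\le C+C\tilde Q(t/2)^{1/2}$. By induction over dyadic intervals it is bounded at infinity. Returning to (5.4),
$$\int_{-2L}^{2L}|v_t'|\le Ct^{-\beta+4\delta}.\tag{5.5}$$

**• Conclusion.** Let $\pi_t^\Omega=\pi_t(\cdot\,|\,\Omega)$ and let $f$ be $1$-Lipschitz with $\pi_t^\Omega(f)=0$. Put $g=q(x_0)\,t^{-U}f/q$. On a fixed ball containing $\Omega$ we have $|f|\le C$ and $[g]_{\rm Lip}\le C\log t$. Moreover $\mu(g)=0$ and $g(y)=m_tf(y)$. By (5.1), the primitive $\Phi(s)=\int_0^sm_tf(y)$ satisfies $|\Phi|\le CL^{1-\theta}\log t$ on $[-2L,2L]$.

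Let $\chi$ equal $1$ on $[-L,L]$, vanish outside $[-2L,2L]$, and be affine in between. Then
$$\mathbb Ef(Y_t)=\int v_t\Phi'=-\int\chi\,v_t'\,\Phi-\int\chi'v_t\,\Phi+O\big(\mathbb P(|S_t|>L)\big).$$
The last two terms are negligible, by (5.3) and because $v_t\le Ct^h\rho_t$. By (5.5) the first is at most $Ct^{-\beta\theta+8\delta}$ in absolute value. These bounds are uniform in $f$, so $\mathcal W_1([Y_t],\pi_t^\Omega)\le Ct^{-\beta\theta+8\delta}$. Finally,
$$\mathcal W_1(\pi_t^\Omega,\pi_t)\le C\int_{\{U\ge\alpha_0\}}(1+|x|)\,\pi_t(dx)\le Ct^{-\alpha_0+\delta}.$$
It remains to take $\delta$ small and $\theta$ close to $1/(d-1)$. ∎

### 5.3 Proof of Theorem 2.2

(a) Translate and dilate the pair of Proposition 5.1 so that $\Omega\supset\mathbf B(0,R)$. Under the assumptions on $V$ and $A$ we have $\alpha_0=\inf_{\Omega^c}U>0$ and $H<1$. The claims follow from Proposition 5.2 and (2.1).

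(b) Let $\alpha<\alpha_0<h_0=1/(2d-1)$. By (2.2), if $A$ is large then $\langle\Gamma,\nabla V\rangle\ge1$ on $\{U\ge\alpha_0\}$. Start from a good pair $(\Omega_0,\sigma_0)$ with $\Omega_0\supset\{U\le\alpha_0\}$. Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to $0$ on $\{U\le\alpha_0\}$ and to $1$ on $\{U\ge h_0\}$.

At a large time, the flow of $-\chi\Gamma$ is a diffeomorphism which fixes $\{U\le\alpha_0\}$ and maps $\Omega_0$ into $\{U\le h_0\}$. The image of $(\Omega_0,\sigma_0)$ is a good pair with $\{U\le\alpha_0\}\subset\Omega$ and $H\le h_0$. Since $(1-h_0)/(2d-2)=h_0$, Proposition 5.2 gives (2.3). ∎

## 6 Controllable case

Let $\sigma$ be as in Theorem 2.3(a). We write $P_{s,t}$ for the transition kernel of $Y$ and $P_n=P_{n,n+1}$.

### 6.1 Overlap of the transition kernels

**Lemma 6.1.** *For every $R>0$ there exist $\Lambda,a_0>0$, independent of $A$, such that for $n\ge3$ with $a(n)\le a_0$ and for $x,x'\in\mathbf B(0,R)$,*
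$$\|P_n(x,\cdot)-P_n(x',\cdot)\|_{\rm TV}\le2\big(1-e^{-\Lambda/a(n)^2}\big).$$

*Proof.* Let $\varphi^j$ be the flow of $\sigma_j$, and let $\mathcal G$ be the group generated by these flows. By Sussmann's theorem [22], each orbit of $\mathcal G$ is a connected immersed submanifold whose tangent spaces are spanned by the fields $g_*\sigma_j$, $g\in\mathcal G$. Here the only orbit is $\mathbb R^d$, so some vectors $((g_i)_*\sigma_{j_i})(0)$, $1\le i\le d$, form a basis. The map
$$\Psi(\xi)=\big(g_1\varphi^{j_1}_{\xi_1}g_1^{-1}\big)\circ\dots\circ\big(g_d\varphi^{j_d}_{\xi_d}g_d^{-1}\big)(0),\qquad\xi\in\mathbb R^d,$$
is then a local diffeomorphism at $0$, with $\Psi(0)=0$. By the inverse function theorem, there are closed balls $B_0$, $B$ centred at $0$ such that every map $F$ close enough to $\Psi$ in $\mathcal C^1(B_0)$ satisfies $F(B_0)\supset B$. These maps have uniformly bounded Jacobians, so
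$$|\{\xi\in B_0:F(\xi)\in E\}|\ge c|E|\quad\text{for every Borel set }E\subset B.\tag{6.1}$$

Let $\varepsilon^2=\int_n^{n+1}a(t)^2dt$. Then $\varepsilon/a(t)\in[\frac12,2]$ on $[n,n+1]$, and we may assume $\varepsilon\le1$. After a deterministic time change, $P_n(x,\cdot)$ is the law at time $1$ of the solution of the Stratonovich equation
$$dX_r=\sigma(X_r)\,b(r,X_r)\,dr+\varepsilon\,\sigma(X_r)\circ dW_r,\qquad X_0=x .$$
Here $b_j=-(\varepsilon/a)^2\langle\sigma_j,\nabla V\rangle+\frac12\varepsilon^2\operatorname{div}\sigma_j$, so $|b(r,x)|\le C(1+|x|)$.

Fix $\bar x$ and an element of $\mathcal G$ sending $\bar x$ to $0$. Running the corresponding flows, and then those in $\Psi$, defines a control $w^\xi:[0,1]\to\mathbb R^k$ which steers $\dot z=\sigma(z)w^\xi$ from $\bar x$ to $\Psi(\xi)$. This control is piecewise constant in time and affine in $\xi$. Let $X^{x,\xi,\varepsilon}$ solve the equation above with $b$ replaced by $w^\xi$.

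An equation with $\mathcal C_b^\infty$ coefficients generates a smooth stochastic flow [18, Section 4.6]. Treating $\xi$ and $\varepsilon$ as extra coordinates, we see that $\xi\mapsto X_1^{x,\xi,\varepsilon}$ converges almost surely to $\Psi$ in $\mathcal C^1(B_0)$ as $(x,\varepsilon)\to(\bar x,0)$. For $x$ near $\bar x$ and small $\varepsilon$, this map therefore satisfies (6.1) with probability at least $\frac12$.

Let $E\subset B$ with $|E|\ge|B|/4$. By Fubini's theorem, $\mathbb P(X_1^{x,\xi,\varepsilon}\in E)\ge c$ for some $\xi\in B_0$. By Girsanov's theorem, the relative entropy of the law of $X^{x,\xi,\varepsilon}$ with respect to that of $X$ is at most
$$\frac1{2\varepsilon^2}\,\mathbb E\int_0^1|w^\xi_r-b(r,X_r^{x,\xi,\varepsilon})|^2dr\le\frac C{\varepsilon^2}.$$
The entropy inequality $\mathbb Q(E)\log(1/\mathbb P(E))\le\operatorname{Ent}(\mathbb Q|\mathbb P)+\log2$ then gives $P_n(x,E)\ge e^{-C_2/\varepsilon^2}$. By compactness, $C_2$ and the threshold on $\varepsilon$ can be chosen uniformly in $x\in\mathbf B(0,R)$.

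Let $p_x$ be the density of the absolutely continuous part of $P_n(x,\cdot)$. Consider the subset of $B$ where $p_x<e^{-C_2/\varepsilon^2}/|B|$, and remove from it a null set carrying the singular part. The resulting set has $P_n(x,\cdot)$-measure less than $e^{-C_2/\varepsilon^2}$, hence volume less than $|B|/4$. The same holds for $x'$. So $\int\min(p_x,p_{x'})\ge\frac12e^{-C_2/\varepsilon^2}$, which proves the lemma. ∎

### 6.2 Proof of Theorem 2.3

(a) **• Moments.** For $a\le1$ we have
$$\mathcal L_aV\le-|\sigma^\top\nabla V|^2+C(1+|x|)\le-cV+C,$$
and a similar inequality holds for every power of $1+V$. So the moments of $V(Y_t)$ are bounded. Moreover $P_nV\le\gamma V+K$ for large $n$, where $\gamma<1$ and $K\ge1$ do not depend on $A$. The moments $\pi_t(V^p)$ are non-increasing in $t$, hence bounded.

**• Contraction.** We follow [15]. Let $R_1=4K/(1-\gamma)$ and apply Lemma 6.1 to a ball containing $\{V\le R_1\}$. Fix a large $t$ and set
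$$\theta=t^{-\Lambda/A^2},\qquad\lambda=\frac\theta{2K},\qquad\|\mu\|_\lambda=\int(1+\lambda V)\,d|\mu| .$$
Let $t/2\le n\le t$ and $\Sigma=V(x)+V(x')$. Then
$$\|P_n(x,\cdot)-P_n(x',\cdot)\|_\lambda\le\begin{cases}2+\frac{1+\gamma}2\lambda\Sigma&\text{if }\Sigma\ge R_1,\\[2pt] 2-\theta+\lambda\Sigma&\text{if }\Sigma<R_1.\end{cases}$$
Both bounds are at most $(1-c\theta)(2+\lambda\Sigma)$. For a signed measure $\mu$ of mass zero, integrating against $\mu_+\otimes\mu_-$ gives
$$\|\mu P_n\|_\lambda\le(1-c\theta)\|\mu\|_\lambda.\tag{6.2}$$

**• One-step error.** The measures $r^{-U}dx$ decrease with $r$, and each is invariant at its own noise level. If $a$ is replaced by a piecewise constant approximation, as in the plateau method of [5], induction over the plateaux shows that $n^{-U}dx$ evolves by time $r$ into a measure dominating $r^{-U}dx$. Letting the mesh tend to $0$, we get for $r\in[n,n+1]$
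$$\pi_nP_{n,r}\ge\frac{Z_r}{Z_n}\,\pi_r,\qquad\frac{Z_r}{Z_n}\ge1-\frac{\pi_n(U)}n .$$
Hence $\|\pi_nP_{n,r}-\pi_r\|_{\rm TV}\le C/n$. By the moment bounds and Hölder's inequality, for every $\delta>0$,
$$\|\pi_nP_{n,r}-\pi_r\|_\lambda\le Cn^{-1+\delta}.\tag{6.3}$$

We iterate (6.2) and (6.3) from $\lceil t/2\rceil$ to $\lfloor t\rfloor$. The last kernel $P_{\lfloor t\rfloor,t}$ has bounded norm, so
$$\|[Y_t]-\pi_t\|_\lambda\le C(1-c\theta)^{t/2-2}+C\theta^{-1}t^{-1+\delta}.$$
Both the total variation and $\mathcal W_1$ are bounded by $C\lambda^{-1}\|\cdot\|_\lambda$. If $A^2>\Lambda$ they are therefore $O(t^{-1+2\Lambda/A^2+\delta})$, which proves (a).

(b) Let $\sigma_1$ be a positive smooth multiple of $x$, equal to $x$ near $0$ and to $x/|x|$ outside a ball. Let $\sigma_2$ be smooth, equal to $\sum_{j=0}^{d-1}x_1^j\partial_{j+1}$ near $0$ and to $\Gamma$ outside a ball. The growth condition follows from (2.2).

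Near $0$ we have $[\sigma_1,x_1^j\partial_{j+1}]=(j-1)x_1^j\partial_{j+1}$. These eigenvalues are distinct, so each $x_1^j\partial_{j+1}$ lies in the Lie algebra generated there by $\sigma_1$ and $\sigma_2$. Bracketing $j$ times with $\partial_1$ gives $j!\,\partial_{j+1}$. By Chow's theorem, the orbit of $0$ under $\mathcal G$ contains a neighbourhood of $0$. The flow of $-\sigma_1$ brings every point into this neighbourhood, so $\sigma$ is controllable. ∎

### 6.3 Proof of Corollary 2.4

We first show that (2.3) fails for $\alpha>1$, for any $\sigma$ satisfying $(\mathcal H_\sigma)$. Suppose that it holds, and let $0<\delta<\alpha-1$. Take a non-zero $f\in\mathcal C_c^\infty$ with $f\ge0$, supported in $\{0<U<\delta\}$. The functions $\mathcal L_{a(t)}f$ are uniformly Lipschitz and have mean zero under $\pi_t$, so $|\frac d{dt}\mathbb Ef(Y_t)|\le Ct^{-\alpha}$. As $\pi_t(f)\to0$, we have $\mathbb Ef(Y_t)\to0$, and therefore $\mathbb Ef(Y_t)=O(t^{1-\alpha})$. Then $\pi_t(f)=O(t^{1-\alpha})$, which contradicts $\pi_t(f)\ge ct^{-\delta}$.

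So $\alpha^\star(d,k)\le1$. Theorem 2.3 gives equality for $k\ge2$, after adding zero columns, and for $d=k=1$, with $\sigma=1$. The remaining cases follow from Theorem 2.1(b), (c) and Theorem 2.2(b). ∎

## References

[1] Baudoin, F., Hairer, M., and Teichmann, J. Ornstein–Uhlenbeck processes on Lie groups. *J. Funct. Anal. 255* (2008). arXiv:0711.2419.

[2] Ben Arous, G., and Léandre, R. Décroissance exponentielle du noyau de la chaleur sur la diagonale (II). *Probab. Theory Related Fields 90* (1991).

[3] Birman, J. S., and Williams, R. F. Knotted periodic orbits in dynamical systems II: knot holders for fibered knots. *Contemp. Math. 20* (1983).

[4] Bobkov, S. G., and Ledoux, M. A simple Fourier analytic proof of the AKT optimal matching theorem. *Ann. Appl. Probab. 31* (2021).

[5] Bras, P., and Pagès, G. Convergence of Langevin-Simulated Annealing algorithms with multiplicative noise. arXiv:2109.11669.

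[6] Bras, P., and Pagès, G. Convergence of Langevin-Simulated Annealing algorithms with multiplicative noise II: Total Variation. arXiv:2205.15039.

[7] Chiang, T.-S., Hwang, C.-R., and Sheu, S. J. Diffusion for global optimization in $\mathbb R^n$. *SIAM J. Control Optim. 25* (1987).

[8] Christie, A., Feng, Y., Iyer, G., and Novikov, A. Speeding up Langevin dynamics by mixing. arXiv:2303.18168.

[9] Davies, E. B. Explicit constants for Gaussian upper bounds on heat kernels. *Amer. J. Math. 109* (1987).

[10] Dudley, R. M. The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist. 40* (1969).

[11] Ethier, S. N., and Kurtz, T. G. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

[12] Fournier, N., and Tardif, C. On the simulated annealing in $\mathbb R^d$. arXiv:2003.06360.

[13] Fried, D. Transitive Anosov flows and pseudo-Anosov maps. *Topology 22* (1983).

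[14] Garnett, L. Foliations, the ergodic theorem and Brownian motion. *J. Funct. Anal. 51* (1983).

[15] Hairer, M., and Mattingly, J. C. Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*. Birkhäuser, 2011.

[16] Holley, R. A., Kusuoka, S., and Stroock, D. W. Asymptotics of the spectral gap with applications to the theory of simulated annealing. *J. Funct. Anal. 83* (1989).

[17] Kashin, B. S., and Saakyan, A. A. *Orthogonal Series*. American Mathematical Society, 1989.

[18] Kunita, H. *Stochastic Flows and Stochastic Differential Equations*. Cambridge University Press, 1990.

[19] Ladyženskaja, O. A., Solonnikov, V. A., and Ural'ceva, N. N. *Linear and Quasi-linear Equations of Parabolic Type*. American Mathematical Society, 1968.

[20] Miclo, L. Recuit simulé sur $\mathbb R^n$. Étude de l'évolution de l'énergie libre. *Ann. Inst. H. Poincaré Probab. Statist. 28* (1992).

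[21] Monmarché, P. Hypocoercivity in metastable settings and kinetic simulated annealing. *Probab. Theory Related Fields 172* (2018).

[22] Sussmann, H. J. Orbits of families of vector fields and integrability of distributions. *Trans. Amer. Math. Soc. 180* (1973).

[23] Tang, W., and Zhou, X. Y. Simulated annealing from continuum to discretization: a convergence analysis via the Eyring–Kramers law. arXiv:2102.02339.

[24] Wang, Y., and Zhu, L. Non-convex optimization in singular loss landscapes: selection of minimizers and simulated annealing. arXiv:2612.04186.
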